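# A SHORT ANALYSIS OF CHOLESKY TARGET FOLLOWING FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Chua's iteration bound for finding analytic centers of a semidefinite program of order $n$. Suppose a strictly feasible primal-dual pair is given whose product has average eigenvalue $\mu$ and least eigenvalue $\mu/\rho$. Then $O(\sqrt n(\log 4\rho+|\log(\mu/\widehat\mu)|))$ full steps along the Cholesky search directions reach the central point with parameter $\widehat\mu$, to any fixed relative accuracy. An exact matrix identity replaces the perturbation analysis of the Cholesky factorization and improves the constant in the analysis of a step. Explicit targets on one line segment replace the Riemannian length estimates.

*2000 Mathematics Subject Classification.* 90C22; 90C25.

*Key words and phrases.* Semidefinite programming; Target-following algorithm; Cholesky search directions; Efficient centering.

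## 1. Introduction

A target-following algorithm steers the complementarity products of a primal-dual pair through a prescribed list of values, taking one Newton step for each. The idea is due to Mizuno [7] and to Jansen, Roos, Terlaky and Vial [6]. Chua [2] carried it to semidefinite programming (SDP), using the map $(X,S)\mapsto L_S^TXL_S$, where $L_S$ is the Cholesky factor of $S$. The associated search directions had been studied by Burer and Monteiro [1].

The main result of [2] has two parts. First, full steps stay close to any slowly moving sequence of targets [2, Theorem 3]. Second, from any strictly feasible pair, a suitable sequence reaches the central path in $O(\sqrt n\log4\rho)$ steps, where $\rho$ is the ratio of the average to the least eigenvalue of $XS$ [2, Lemma 11 and Theorem 7].

The proof of the first part uses an expanded SDP problem, a majorization inequality, a continuity argument and a local Lipschitz bound for the Cholesky factorization. The second part follows Todd [12] and Nesterov and Todd [8]: it integrates a Riemannian metric along a curve with up to $n-1$ pieces and then discretizes the curve. Chua later extended the framework to symmetric cones, using $T$-algebras [3] and triangular automorphisms [4]. Our line-by-line comparison is with [2] only. Papp and Varga [9] give a short full-step analysis for general cones, but for another direction and a starting point near the central path.

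We prove both parts, for the same algorithm and the same proximity measure, from elementary linear algebra. Two observations make this possible.

- The error of a step that comes from the Cholesky factor is linear in the target. For the extreme targets $\operatorname{Diag}(1,\dots,1,0,\dots,0)$ it is exactly the negative of a square.
- The straight segment from the initial target to the central path is already short enough. Its points all have the same trace, which gives a one-line bound on the step length.

The squaring identity is the one behind Schulz's iteration for the matrix inverse [11]. In the unweighted case, the same squaring underlies the methods of approximate centers of Roos and Vial [10] and He, de Klerk, Roos and Terlaky [5]. The splitting of a target over leading principal blocks is Chua's. So are the estimates for a change of target and for the size of a direction [2, Lemmas 5 and 6], which we prove again in shorter form. Linear interpolation of targets is a familiar device in linear programming.

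Our statements follow the arguments of [2] at three points where these differ from the printed theorems. We assume explicitly that a parameter $\gamma$ is below $1/\sqrt2$, we keep the constant in $\log4\rho$, and we measure the centering error relative to $\widehat\mu$. Section 4.2 shows that the first two are necessary, and obtains an absolute error bound with $O(\log\log\widehat\mu)$ extra steps when $\widehat\mu$ is large. We do not treat the predictor-corrector and large-update variants in [2].

### 1.1. Organization of material

Section 2 describes the algorithm, and Section 3 shows that it follows its targets. Section 4 constructs the targets and derives the iteration bounds.

### 1.2. Notations and conventions

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}(AB)$ and Frobenius norm $\|\cdot\|_F$. The symbols $\succ$ and $\succeq$ refer to the semidefinite order. For $S\succ0$, the factor $L_S$ is lower triangular with positive diagonal, and $S=L_SL_S^T$.

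For a square matrix $M$, we put $M_H=M+M^T$ and let $[M]_l$ be its leading $l\times l$ block. If its eigenvalues are real, $\lambda(M)$ lists them in nonincreasing order. For $Q\in\mathbb S^n$, $\langle\!\langle Q\rangle\!\rangle$ is the lower triangular matrix $K$ with $K_H=Q$. The vector of ones is $\mathbf 1$, and $i\vee j=\max\{i,j\}$.

A *target* is a matrix $D=\operatorname{Diag}(w_1,\dots,w_n)$ with $w_1\ge\dots\ge w_n>0$.

## 2. Target-Following Framework

Given $A_1,\dots,A_m,C\in\mathbb S^n$ and $b\in\mathbb R^m$, the primal and dual problems are

$$\inf\{C\bullet X:\ A_k\bullet X=b_k\ (1\le k\le m),\ X\succeq0\},$$

$$\sup\Big\{b^Ty:\ \sum_k y_kA_k+S=C,\ S\succeq0\Big\}.$$

A feasible pair $(X,S)$ is *strictly feasible* if $X,S\succ0$. Let $\mathcal A$ be the span of the $A_k$. Adding an element of $\mathcal A^\perp\times\mathcal A$ to $(X,S)$ preserves the linear constraints.

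### 2.1. Proximity measure

Each target $D$ defines a norm on $\mathbb S^n$, and with it the proximity measure of [2]:

$$\|M\|_D=\Big(\sum_{i,j=1}^n\frac{M_{ij}^2}{w_n\,w_{i\vee j}}\Big)^{1/2},\qquad d_2(X,S;D)=\|L_S^TXL_S-D\|_D .$$

**Lemma 1.** *Let $D$ be a target, $M\in\mathbb S^n$, and $\|M-D\|_D\le\delta<1$. Then*

$$(1-\delta)D\preceq M\preceq(1+\delta)D.$$

*In particular $M\succ0$. If $M$ is itself a target, then $\|\cdot\|_M\le(1-\delta)^{-1}\|\cdot\|_D$.*

*Proof.* Since $w_iw_j\ge w_nw_{i\vee j}$, we have $\|D^{-1/2}MD^{-1/2}-I\|_F\le\|M-D\|_D\le\delta$. This gives the two-sided bound. If $M$ is a target, then $M_{ii}\ge(1-\delta)w_i$ for all $i$, and the comparison of norms follows from their definition. □

### 2.2. Search directions

Let $X\in\mathbb S^n$ and $S\succ0$. For $(\Delta_X,\Delta_S)\in\mathcal A^\perp\times\mathcal A$, put

$$V=L_S^TXL_S,\qquad P=L_S^T\Delta_XL_S,\qquad Q=L_S^{-1}\Delta_SL_S^{-T},\qquad K=\langle\!\langle Q\rangle\!\rangle .$$

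Note that $P\bullet Q=\Delta_X\bullet\Delta_S=0$. The *Cholesky search directions* towards a target $D$ are the solution in $\mathcal A^\perp\times\mathcal A$ of

$$V+P+(VK)_H=D. \tag{2.1}$$

This is the system [2, (3.2)].

A sequence of targets $D_0,\dots,D_N$ is a *$\delta$-sequence* with $N$ steps if $\|D_k-D_{k-1}\|_{D_{k-1}}\le\delta$ for $1\le k\le N$. The following is Algorithm 2 of [2], run through a given list of targets.

**Algorithm 1.** *The input is a strictly feasible pair $(X_0,S_0)$ and a $\delta$-sequence $D_0,\dots,D_N$ with $d_2(X_0,S_0;D_0)\le\beta$. For $k=1,\dots,N$:*

1. *Solve (2.1) with $(X,S,D)=(X_{k-1},S_{k-1},D_k)$.*
2. *Set $(X_k,S_k)=(X_{k-1}+\Delta_X,\ S_{k-1}+\Delta_S)$.*

## 3. Analysis of Algorithm

For any diagonal matrix $D=\operatorname{Diag}(w_1,\dots,w_n)$ and $K=\langle\!\langle Q\rangle\!\rangle$,

$$\big((DK)_H\big)_{ij}=w_{i\vee j}Q_{ij}. \tag{3.1}$$

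The next lemma is the only estimate we need on a new Cholesky factor.

**Lemma 2.** *Let $D$ be a target. Let $I+Q=GG^T$ with $G$ lower triangular, and let $K=\langle\!\langle Q\rangle\!\rangle$. Then*

$$\big\|G^T\big(D-(DK)_H\big)G-D\big\|_F\le\sum_{i,j=1}^nw_{i\vee j}Q_{ij}^2 .$$

*Proof.* The right side and the matrix on the left are both linear in $D$. Every target is a nonnegative combination of the matrices $J_l=\operatorname{Diag}(1,\dots,1,0,\dots,0)$ with $l$ ones. By the triangle inequality, it suffices to treat $D=J_l$.

Put $B=[G]_l$. As $G$ is lower triangular, $BB^T=I+[Q]_l$. By (3.1) and triangularity, the matrix on the left vanishes outside its leading $l\times l$ block, and that block is

$$B^T(I-[Q]_l)B-I=B^T(2I-BB^T)B-I=-(B^TB-I)^2 .$$

Since $B^TB$ and $BB^T$ have the same eigenvalues, the norm of this block is at most $\|B^TB-I\|_F^2=\|[Q]_l\|_F^2$. This is the right side for $D=J_l$. □

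**Lemma 3.** *Suppose $S\succ0$ and $d_2(X,S;D)\le\gamma<1/\sqrt2$, and suppose that $r=\gamma/(1-\sqrt2\gamma)$ is less than $1$. Then (2.1) has a unique solution, and $(X',S')=(X+\Delta_X,S+\Delta_S)$ satisfies*

$$S'\succ0,\qquad d_2(X',S';D)\le3r^2,\qquad X'\bullet S'=\operatorname{tr}D .$$

*Proof.* Dividing $X$, $\Delta_X$ and $D$ by $w_n$ preserves both (2.1) and $d_2$, so assume $w_n=1$. For an arbitrary $(\Delta_X,\Delta_S)\in\mathcal A^\perp\times\mathcal A$, put

$$E=V-D,\qquad F=(EK)_H,\qquad q^2=\sum_{i,j}w_{i\vee j}Q_{ij}^2 .$$

All $w_i$ are at least $1$, so $\|Q\|_F\le q$ and $\|\cdot\|_D\le\|\cdot\|_F$. Moreover,

$$\|ED^{-1/2}\|_F^2=\sum_{i,j}\frac{E_{ij}^2}{w_j}\le\|E\|_D^2\le\gamma^2,\qquad \|D^{1/2}K\|_F^2=\sum_{i\ge j}w_iK_{ij}^2\le\frac{q^2}2 .$$

Hence

$$\|F\|_F\le2\|ED^{-1/2}\|_F\,\|D^{1/2}K\|_F\le\sqrt2\,\gamma q. \tag{3.2}$$

Let $R=P+(VK)_H=P+(DK)_H+F$. The Cauchy–Schwarz inequality, $P\bullet Q=0$, (3.1) and (3.2) give

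$$q\,\|R\|_D\ \ge\ Q\bullet R\ =\ q^2+Q\bullet F\ \ge\ (1-\sqrt2\gamma)\,q^2. \tag{3.3}$$

If $R=0$, then $Q=0$ and so $P=0$. The linear map $(\Delta_X,\Delta_S)\mapsto R$ from $\mathcal A^\perp\times\mathcal A$ to $\mathbb S^n$ is therefore injective, and it is bijective because the dimensions agree. Thus (2.1), which reads $R=-E$, has a unique solution. For this solution, (3.3) gives $q\le r<1$.

It follows that $I+Q\succ0$, so $S'=L_S(I+Q)L_S^T\succ0$. With $G=L_{I+Q}$ we have $L_{S'}=L_SG$, and (2.1) gives

$$L_{S'}^TX'L_{S'}=G^T(V+P)G=G^T\big(D-(DK)_H\big)G-G^TFG .$$

The squared spectral norm of $G$ is $\lambda(I+Q)_1\le1+q$. By Lemma 2 and (3.2),

$$d_2(X',S';D)\le q^2+(1+q)\sqrt2\,\gamma q\le(1+\sqrt2)\,r^2\le3r^2,$$

where we used $q\le r$ and $\gamma(1+r)\le\gamma(1+\sqrt2r)=r$.

Finally, $V\bullet Q=\operatorname{tr}(VK)_H$ and $P\bullet Q=0$, so

$$X'\bullet S'=(V+P)\bullet(I+Q)=\operatorname{tr}\big(V+P+(VK)_H\big)=\operatorname{tr}D. \qquad\square$$

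**Theorem 1.** *Let $\beta,\delta\in(0,1)$ and $\gamma=(\beta+\delta)/(1-\delta)$. Suppose that*

$$\gamma<\frac1{\sqrt2}\qquad\text{and}\qquad\frac{3\gamma^2}{(1-\sqrt2\gamma)^2}\le\beta. \tag{3.4}$$

*Then every step of Algorithm 1 is well defined. For $1\le k\le N$, the pair $(X_k,S_k)$ is strictly feasible, $d_2(X_k,S_k;D_k)\le\beta$, and $X_k\bullet S_k=\operatorname{tr}D_k$.*

*Proof.* Suppose $(X_{k-1},S_{k-1})$ is strictly feasible and $d_2(X_{k-1},S_{k-1};D_{k-1})\le\beta$, as holds for $k=1$. The triangle inequality for $\|\cdot\|_{D_{k-1}}$ and Lemma 1 give

$$d_2(X_{k-1},S_{k-1};D_k)\le\frac{\beta+\delta}{1-\delta}=\gamma .$$

By (3.4), $3r^2\le\beta<1$, so Lemma 3 applies. It shows that the step is well defined, $S_k\succ0$, $d_2(X_k,S_k;D_k)\le\beta$ and $X_k\bullet S_k=\operatorname{tr}D_k$. Lemma 1 then gives $L_{S_k}^TX_kL_{S_k}\succ0$, so $X_k\succ0$. The step preserves the linear constraints, which completes the induction. □

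The hypothesis of [2, Theorem 3] is

$$\frac{\gamma^2(7+5\gamma)}{(1-\sqrt2\gamma)^2}+\frac{2\gamma^3}{(1-\sqrt2\gamma)^3}<\beta. \tag{3.5}$$

For $\gamma<1/\sqrt2$ this implies (3.4), so Theorem 1 contains that result. Condition (3.4) also holds whenever $\beta=\delta\le1/20$, since then $r\le2\beta/(1-4\beta)\le5\beta/2$.

## 4. Finding Analytic Centers

Let $(\widehat X,\widehat S)$ be strictly feasible, and put

$$\mu=\frac{\widehat X\bullet\widehat S}{n},\qquad\rho=\frac{\mu}{\lambda(\widehat X\widehat S)_n}\ge1 .$$

As in [2], we begin with one orthogonal change of basis, applied to the data and to the pair. The eigenvalues of $\widehat X\widehat S$ are real and positive, so by Schur's theorem we can make this product upper triangular with nonincreasing diagonal. Then

$$D_0:=L_{\widehat S}^T\widehat XL_{\widehat S}=L_{\widehat S}^T(\widehat X\widehat S)L_{\widehat S}^{-T}$$

is symmetric and upper triangular, with the same diagonal as $\widehat X\widehat S$. So $D_0$ is a target with trace $n\mu$ and least entry $\mu/\rho$, and $d_2(\widehat X,\widehat S;D_0)=0$. We work in this basis from now on.

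### 4.1. Approximation of analytic centers

**Lemma 4.** *Let $\delta\in(0,1)$ and $\eta=\delta/\sqrt n$. The segment from $D_0$ to $\mu I$ contains a $\delta$-sequence from $D_0$ to $\mu I$ with at most $\lceil\log(4\rho)/\log(1+\eta)\rceil$ steps.*

*Proof.* By scaling, assume $\mu=1$. If $\rho=1$ then $D_0=I$, so assume $\rho>1$. Every point of the segment is a target of trace $n$. For $t\in[1/\rho,1]$, let $D(t)$ be the point whose least entry is $t$. If its entries are $w_i$, then $\sum_iw_i=n$ gives

$$\|I-D(t)\|_{D(t)}^2=\frac1t\sum_i\frac{(1-w_i)^2}{w_i}=\frac1t\Big(\sum_i\frac1{w_i}-n\Big)\le\frac{n(1-t)}{t^2}.$$

For $t<t'\le1$ we have $D(t')-D(t)=\frac{t'-t}{1-t}\,(I-D(t))$. Therefore

$$\|D(t')-D(t)\|_{D(t)}\le\delta\qquad\text{whenever}\qquad t'-t\le\eta\,t\sqrt{1-t}. \tag{4.1}$$

The function $\phi(u)=4u/(1+u)^2$ is an increasing concave bijection of $[0,1]$, since $\phi'(u)=4(1-u)/(1+u)^3$. It satisfies $u\phi'(u)=\phi(u)\sqrt{1-\phi(u)}$. Define

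$$u_0=\phi^{-1}(1/\rho),\qquad u_k=\min\{1,(1+\eta)^ku_0\},\qquad t_k=\phi(u_k).$$

By concavity,

$$t_{k+1}-t_k\le\eta\,u_k\phi'(u_k)=\eta\,t_k\sqrt{1-t_k},$$

so the targets $D(t_k)$ form a $\delta$-sequence by (4.1). As $4u_0\ge\phi(u_0)=1/\rho$, we have $t_k=1$ once $(1+\eta)^k\ge4\rho$. □

**Theorem 2.** *Let $\beta,\delta\in(0,1)$ satisfy (3.4). For every strictly feasible pair $(\widehat X,\widehat S)$ and every $\widehat\mu>0$, there is a $\delta$-sequence with*

$$N\le2+\frac{2\sqrt n}{\delta}\Big(\log4\rho+\Big|\log\frac{\mu}{\widehat\mu}\Big|\Big)$$

*steps along which Algorithm 1, started at $(\widehat X,\widehat S)$ in the basis above, finds a strictly feasible pair $(X,S)$ with*

$$\|\lambda(XS)-\widehat\mu\mathbf 1\|_2\le\beta\widehat\mu\qquad\text{and}\qquad X\bullet S=n\widehat\mu .$$

*In particular, any fixed relative accuracy $\beta_*\in(0,1)$ is reached in $O(\sqrt n(\log4\rho+|\log(\mu/\widehat\mu)|))$ steps, by taking $\beta=\delta=\beta_*/20$.*

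*Proof.* Go from $D_0$ to $\mu I$ by Lemma 4. Since $\|t'I-tI\|_{tI}=\sqrt n\,|t'/t-1|$, we may then multiply or divide the target by any factor in $[1,1+\eta]$ at each step. This reaches $\widehat\mu I$ in $\lceil|\log(\mu/\widehat\mu)|/\log(1+\eta)\rceil$ further steps. The bound on $N$ follows from $\log(1+\eta)\ge\eta/2$.

By Theorem 1, the last pair is strictly feasible, has duality gap $n\widehat\mu$, and satisfies

$$\|L_S^TXL_S-\widehat\mu I\|_F=\widehat\mu\,d_2(X,S;\widehat\mu I)\le\beta\widehat\mu.$$

The symmetric matrix $L_S^TXL_S$ is similar to $XS$, so the left side equals $\|\lambda(XS)-\widehat\mu\mathbf 1\|_2$. □

We also recover [2, Corollary 1].

**Corollary 1.** *Fix $\beta,\delta\in(0,1)$ satisfying (3.4), and let $\varepsilon\in(0,1)$. From any strictly feasible pair, Algorithm 1 with suitable targets finds a strictly feasible pair with $X\bullet S\le\varepsilon\,\widehat X\bullet\widehat S$ in $O(1+\sqrt n(\log\rho+\log\varepsilon^{-1}))$ steps.*

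*Proof.* If $\rho\ge2$, apply Theorem 2 with $\widehat\mu=\varepsilon\mu$. Otherwise take $D_k=(1-\delta/\sqrt{n\rho})^kD_0$. This is a $\delta$-sequence because $\|D_k\|_{D_k}=\sqrt{n\rho}$. By Theorem 1 the gap after $k$ steps is $\operatorname{tr}D_k$, so $\lceil\delta^{-1}\sqrt{n\rho}\,\log\varepsilon^{-1}\rceil$ steps suffice. □

### 4.2. Comparison with the original statements

The proofs are complete at this point. The following remarks explain the three differences mentioned in the introduction.

**The condition $\gamma<1/\sqrt2$.** The proof of [2, Theorem 3] uses this condition, but (3.5) does not imply it. For $\beta=0.05$ and $\delta=0.4$ we get $\gamma=3/4$, and the left side of (3.5) is negative. The conclusion fails for these values. Take $n=2$, $\mathcal A=\mathbb RI$, $X_0=S_0=D_0=I$ and $D_1=\operatorname{Diag}(1.4,1)$. Then $X_1=\operatorname{Diag}(1.2,0.8)$ and $S_1=1.2I$, so $d_2(X_1,S_1;D_1)=0.04\sqrt{12/7}>\beta$.

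**The constant in $\log4\rho$.** Lemma 11 of [2] has $\log4\rho$, which is abbreviated to $\log\rho$ in Theorem 7 there. The two have the same order for $\rho\ge2$, but the constant cannot be dropped uniformly as $\rho\to1$. To see this, fix $\beta,\delta$ satisfying (3.4), and take

$$\widehat S=I,\qquad\widehat X=\operatorname{Diag}(1+\sqrt n,1,\dots,1),\qquad\widehat\mu=\mu=\rho=1+1/\sqrt n .$$

Then $\sqrt n\log\rho\le1$. For any admissible initial target and any $\delta$-sequence with $N$ steps, Lemma 1 and Theorem 1 give

$$\lambda(X_NS_N)_1\ge(1-\beta)(1-\delta)^N\,\frac{1+\sqrt n}{1+\beta}.$$

A centered output has $\lambda(X_NS_N)_1\le2\widehat\mu\le4$, so $N=\Omega(\log n)$.

Each piece of the curve in [2, Lemma 11] is bounded with its own factor $4$, so summing the printed bounds gives one such factor per piece. Lemma 4 confirms that a single factor suffices.

**Relative and absolute error.** The argument of [2] yields $d_2(X,S;\widehat\mu I)\le\beta$, which is the error bound in Theorem 2. The printed statement reads $\|\lambda(XS)-\widehat\mu\mathbf 1\|_2\le\beta$, without the factor $\widehat\mu$. For $\widehat\mu\le1$ this follows from Theorem 2.

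For $\widehat\mu>1$, take $\beta\le1/20$ and repeat the last target. By Lemma 3, each repetition takes a proximity $e\le1/20$ to at most $4e^2$, so $k$ repetitions leave at most $5^{1-2^k}\beta$. The absolute bound therefore holds after $\lceil\log_2(1+\log\widehat\mu)\rceil$ extra steps. We do not claim it without these steps.

## 5. Conclusion

The centering bound for Cholesky target following rests on two computations. The identity $B^T(2I-BB^T)B-I=-(B^TB-I)^2$, applied to leading blocks, controls a full step. The equality $\sum_i(1-w_i)^2/w_i=\sum_iw_i^{-1}-n$ for targets of trace $n$ controls the number of steps. With these, the proof needs no expanded problem, majorization, continuity argument, Lipschitz bound for the Cholesky factor or Riemannian length. It also does not use the existence of weighted centers.
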